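# When and Why a Linear Preconditioner Matches Muon: Tight Complexity from the Full Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $m\times n$ matrix problems that are smooth in the operator norm, Muon is known to beat SGD by a factor between $m$ and $m^2$, and this gain has been attributed to orthogonalization. We show that under Gaussian noise, orthogonalization improves the stochastic term by at most a constant factor. Let $w$ be the expected nuclear norm of a Gaussian matrix whose covariance bounds that of the noise. For every covariance, SGD with one fixed linear preconditioner and no momentum reaches nuclear-norm $\epsilon$-stationarity in $O(mL\Delta\epsilon^{-2}+w^2L\Delta\epsilon^{-4})$ steps. The preconditioner inverts a Kronecker *sum*. For every covariance of sufficiently large effective dimension, we prove that all randomized algorithms need $\Omega(L\Delta\epsilon^{-2}+w^2L\Delta\epsilon^{-4})$ queries, and that Muon attains this bound. No logarithmic factor is lost. For small $\epsilon$, the linear guarantee extends to noise with bounded third moments, and the preconditioner can be learned online. Fixed Kronecker *products* lose a factor $\sqrt m$ on an explicit covariance. Muon's remaining advantage over the best fixed linear preconditioner is a factor $\Theta(m)$ in the deterministic term.

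## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. Tao et al. (2026) proved that it is faster than SGD under operator-norm smoothness and nuclear-norm stationarity. Their result leaves two questions. Could another algorithm do better for the noise that a particular layer has? And does the gain require a nonlinear update at all?

There is a natural reason to expect that it does. Operator-norm smoothness lets the directions of high curvature change from point to point, so no fixed preconditioner fits the curvature everywhere. Analyses of preconditioned methods accordingly use a stronger condition, with one quadratic form dominating every Hessian (Xie et al., 2025). We show that the stochastic term needs no such condition. One preconditioner can make the noise small against all admissible Hessians at once.

### 1.1 Problem Geometry and the Full Noise Covariance

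We minimize $F:\mathbb R^{m\times n}\to\mathbb R$, where $m\le n$, with initial gap $\Delta$ and operator-norm smoothness $L$. Tao et al. bound the gradient noise by $\mathbb E[NN^\top]\preceq\Sigma^2$. They summarize its anisotropy by $\chi=m\|\Sigma\|_F^2/\|\Sigma\|_*^2$.

We keep the covariance $\mathcal C\ne0$ of all $mn$ entries. For $\Gamma\sim\mathcal N(0,\mathcal C)$, define
$$
w=\mathbb E\|\Gamma\|_*,\qquad s^2=\max_{\|D\|_{\rm op}\le1}\langle D,\mathcal CD\rangle,\qquad k=\frac{w^2}{s^2}. \tag{1}
$$
Here $w$ is the noise level and $k$ is an effective dimension, of the kind that appears in Dvoretzky's theorem. Appendix A.3 verifies the following examples, in which $Z,\xi,\xi'$ have independent standard Gaussian entries.

| Noise | $\Gamma$ | $w^2$ | $k$ |
|---|---|---|---|
| Isotropic | $\sigma Z/\sqrt n$ | $\asymp m^2\sigma^2$ | $\asymp mn$ |
| One-sided | $\Sigma Z/\sqrt n$ | $\asymp\lVert\Sigma\rVert_*^2$ | $\asymp mn/\chi$ |
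| Cross ($m=n$) | $\sigma(e_1\xi^\top+\xi'e_1^\top)/\sqrt m$ | $\asymp\sigma^2$ | $\asymp m$ |

### 1.2 Main Contributions

For Gaussian noise with $k$ large, we obtain two tight complexities.

| Best algorithm, attained by Muon | Best fixed linear preconditioner, attained by a Kronecker sum |
|---|---|
| $\Theta\left(\dfrac{L\Delta}{\epsilon^2}+\dfrac{w^2L\Delta}{\epsilon^4}\right)$ | $\Theta\left(\dfrac{mL\Delta}{\epsilon^2}+\dfrac{w^2L\Delta}{\epsilon^4}\right)$ |

1. **A linear method with Muon's stochastic complexity.** For every $\mathcal C$ there are fixed matrices $A,B$ such that stepping along the solution $Y$ of $AY+YB=G_t$ achieves the rate on the right (Theorem 7). Theorem 8 removes Gaussianity and knowledge of $\mathcal C$ when $\epsilon$ is small.
2. **A lower bound for all algorithms at each covariance.** Neither stochastic term can be improved, even if the noise is i.i.d. Gaussian and its covariance is known (Theorem 4). We assume no diagonal, block or Kronecker structure.
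3. **The limits of fixed preconditioners.** All of them pay the factor $m$ in the deterministic term. Kronecker products, the form used by K-FAC and Shampoo, also lose $\sqrt m$ in the stochastic term under cross noise (Theorem 9).

### 1.3 Comparison with Tao et al. (2026)

Our results are consistent with their theorems, but change the interpretation in three ways.

- **Optimality.** Their lower bounds concern Muon, SGD and SGD with momentum, each with constant hyperparameters. Theorem 4 covers every algorithm. In exchange it needs large $k$, while their bound for Muon holds for $m\ge3$.
- **The noise parameter.** Cross noise has $\chi\le2$ and $\|\Sigma\|_*^2\ge m\sigma^2$, yet $w^2\le4\sigma^2$. The one-sided description can therefore overstate Muon's complexity by a factor $m$.
- **The source of the gain.** For isotropic Gaussian noise our linear method is plain SGD, so the stochastic separation disappears. Their factor $m$ at $\chi=1$ comes from a worst case that places rare pulses in one column.

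**Organization.** Sections 2 and 3 cover earlier work and the setting. Section 4 determines the minimax complexity, and Section 5 treats linear preconditioners. The appendices contain full proofs.

## 2 Related Work

**Muon and linear preconditioning.** Several papers study Muon's response to noise near an optimum or in specific models (Chen et al., 2026; Dang et al., 2026; X. Xie, 2026). In particular, X. Xie finds that momentum SGD with a matched response does better in a local surrogate model. Our comparison is global and covers all smooth nonconvex objectives.

**Structured preconditioners.** K-FAC and Shampoo use Kronecker products (Martens and Grosse, 2015; Gupta et al., 2018). Choosing a metric to minimize the preconditioned variance under a trace constraint goes back to AdaGrad (Duchi et al., 2011). Xie et al. (2025) analyze this principle over matrix subalgebras, under their stronger smoothness condition. Kronecker sums do not form a subalgebra.

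**Lower complexity bounds.** Chains of hidden directions underlie the Euclidean bounds of Carmon et al. (2020) and Arjevani et al. (2023). Chains whose links must be estimated from weak signals occur in the "dense weak hiding" instances of Peng et al., as described by Zhou (2026). Hübler et al. (2026) and Zhang and Lin (2026) prove that Muon is optimal under a scalar bound on a nuclear-norm moment. There the adversary chooses the covariance, whereas here it is prescribed.

**Tools from functional analysis.** We use the noncommutative Grothendieck inequality of Pisier, in the form due to Haagerup (1985). Lemma 2(c) is a version of the Khintchine inequality of Lust-Piquard and Pisier (1991), proved by the truncation method of Haagerup and Musat (2007). Lemma 11 adapts the low-$M^*$ estimate (Pajor and Tomczak-Jaegermann, 1986), following the symmetrization proof in Vershynin (2015).

## 3 Preliminaries

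Write $|\cdot|$ for the Euclidean or Frobenius norm. For a positive definite operator $\mathcal Q$ on $\mathbb R^{m\times n}$, let $\|D\|_{\mathcal Q}^2=\langle D,\mathcal QD\rangle$. The oracle answers a query $W_t$ with $G_t=\nabla_t+N_t$, where $\nabla_t=\nabla F(W_t)$. Let $\mathbb E_t$ denote expectation given the history before this answer. We take $W_1=0$.

### 3.1 Matrix Optimization Geometry

**Assumption 1 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** $\|\nabla F(W)-\nabla F(W')\|_*\le L\|W-W'\|_{\rm op}$ for all $W,W'$.

**Assumption 3 (Covariance).** $\mathbb E_tN_t=0$ and $\mathbb E_t\langle N_t,D\rangle^2\le\langle D,\mathcal CD\rangle$ for all $D$.

We call the noise *Gaussian* if each $N_t$ is conditionally Gaussian. Its conditional covariance may depend on the history and may be smaller than $\mathcal C$.

### 3.2 Kronecker-Sum Metrics

Let $\mathbb K$ be the set of pairs $\omega=(A,B)$ of positive semidefinite matrices, of orders $m$ and $n$, with $\operatorname{tr}A+\operatorname{tr}B=1$. A *Kronecker sum* is an operator $\mathcal K_\omega D=AD+DB$ with $\omega\in\mathbb K$. These operators form a convex set that contains $\mathcal I/m$, where $\mathcal I$ is the identity.

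Since $\langle D,\mathcal K_\omega D\rangle=\operatorname{tr}(ADD^\top)+\operatorname{tr}(BD^\top D)\le\|D\|_{\rm op}^2$, every positive definite Kronecker sum $\mathcal Q$ satisfies
$$
\|D\|_{\mathcal Q}\le\|D\|_{\rm op},\qquad \|G\|_*\le\|G\|_{\mathcal Q^{-1}}. \tag{2}
$$

**Lemma 1 (Domination of curvature).** Suppose a bilinear form satisfies $|H[D,D']|\le L\|D\|_{\rm op}\|D'\|_{\rm op}$. Then some $\omega\in\mathbb K$ satisfies $|H[D,D]|\le4L\langle D,\mathcal K_\omega D\rangle$ for all $D$.

**Lemma 2 (Balancing).** Fix a positive definite Kronecker sum $\mathcal R$. Let $\mathcal Q$ minimize $\operatorname{tr}(\mathcal Q^{-1}\mathcal C)$ over $\{\frac12(\mathcal K_\omega+\mathcal R):\omega\in\mathbb K\}$. Let $v^2$ be the minimum and put $Y=\mathcal Q^{-1}\Gamma$. Then:

- (a) $\mathbb E\langle Y,\mathcal K_\omega Y\rangle\le2v^2$ for every $\omega\in\mathbb K$.
- (b) If $Y^\lambda$ is $Y$ with its singular values capped at $\lambda$, then $\mathbb E\|Y-Y^\lambda\|_{\mathcal Q}^2\le3v^4/(4\lambda^2)$.
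- (c) $w^2\le v^2\le12w^2$.

Write $\mathcal Q(\omega)=\frac12(\mathcal K_\omega+\mathcal I/m)$, so that $\mathcal Q(\omega)^{-1}\preceq2m\mathcal I$. The *balanced metric* is a minimizer in Lemma 2 for $\mathcal R=\mathcal I/m$. Finding it is a convex problem.

### 3.3 Algorithms and Evaluation Criterion

**Muon** starts from $M_0=0$ and iterates
$$
M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad W_{t+1}=W_t-\eta\operatorname{msign}(M_t),
$$
where $\operatorname{msign}$ replaces each nonzero singular value by one.

**Kronecker-sum SGD** iterates
$$
Y_t=\mathcal Q(\omega_t)^{-1}G_t,\qquad W_{t+1}=W_t-\eta Y_t .
$$
In the eigenbases of $A$ and $B$, computing $Y_t$ is an entrywise division. The *fixed* version always uses the balanced metric. The *learned* version starts from $\omega_1=(I/m,0)$ and uses the Euclidean projection $\Pi_{\mathbb K}$:
$$
\omega_{t+1}=\Pi_{\mathbb K}\big(\omega_t+\gamma\,\mathbf 1\{|G_t|\le R\}\,(Y_tY_t^\top,\,Y_t^\top Y_t)\big). \tag{3}
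$$
In both versions the step is linear in the current gradient.

The *risk* after $T$ queries is $\mathbb E\min_{t\le T}\|\nabla_t\|_*$. The *complexity* is the least $T$ at which the worst-case risk can be made at most $\epsilon$. All our upper bounds also hold for a uniformly random iterate.

## 4 Tight Upper and Lower Bounds at a Prescribed Covariance

### 4.1 Upper Bound for Muon

**Theorem 3 (Muon upper bound).** Let Assumptions 1–3 hold and $\epsilon^2\le L\Delta$. Set $\alpha=1-\beta=\min\{1,\epsilon^2/(768w^2)\}$ and $\eta=\alpha\epsilon/(8L)$. Then Muon has risk at most $\epsilon$ for every $T\ge32L\Delta/(\alpha\epsilon^2)$.

The proof (Appendix B.1) is the standard momentum argument of Cutkosky and Mehta (2020), with the noise measured in the balanced metric.

### 4.2 Lower Bound for All Algorithms

**Theorem 4 (Minimax lower bound).** There are universal constants $c,C_0>0$ with the following property. Suppose that
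$$
\epsilon^2\le cL\Delta,\qquad k\ge C_0\Big(\frac{L\Delta}{\epsilon^2}\Big)^2\log^2\Big(2n+\frac w\epsilon\Big). \tag{4}
$$
Let the noise be i.i.d. $\mathcal N(0,\mathcal C)$. For every randomized algorithm there is an $F$ satisfying Assumptions 1–2 on which the risk exceeds $\epsilon$ whenever
$$
T\le c\Big(\frac{L\Delta}{\epsilon^2}+\frac{w^2L\Delta}{\epsilon^4}\Big).
$$

*Proof sketch.* In a balanced metric, Euclidean smoothness implies operator-norm smoothness, and the total noise variance is of order $w^2$. The difficulty is that a gradient can be large in this metric and still have small nuclear norm.

We split the noise into dyadic eigenspaces and keep a random half of each. On the remaining subspace, the nuclear norm dominates a weighted sum of the blockwise Euclidean norms. Lemma 2(b) makes this comparison lose only a constant. We then place an independent Euclidean hard instance in each block. Appendix B.2 gives the details. ∎

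### 4.3 Tight Complexity Characterization

**Corollary 5.** Under (4), the minimax complexity under Assumptions 1–3 is
$$
\Theta\Big(\frac{L\Delta}{\epsilon^2}+\frac{w^2L\Delta}{\epsilon^4}\Big).
$$
The same holds if the noise is restricted to be i.i.d. $\mathcal N(0,\mathcal C)$. Muon attains this rate, and its tuning uses $\mathcal C$ only through $w$.

Take $\Gamma=\Sigma Z/\sqrt n$, which satisfies $\mathbb E\Gamma\Gamma^\top=\Sigma^2$. It follows that the rate of Tao et al. is optimal among all algorithms on their class, including for square matrices, once $k\asymp mn/\chi$ satisfies (4).

## 5 Linear Preconditioning versus Muon

### 5.1 Upper Bound for a Fixed Kronecker Sum

The usual descent inequality charges $\frac L2\mathbb E\|Y\|_{\rm op}^2$ for a centered random step $Y$. For Gaussian steps, the row and column variances suffice.

**Lemma 6 (Gaussian descent).** Let $Y$ be a centered Gaussian matrix with $\mathbb E\langle Y,\mathcal K_\omega Y\rangle\le\rho^2$ for all $\omega\in\mathbb K$. Under Assumption 2, $\mathbb EF(X+Y)\le F(X)+2L\rho^2$ for every $X$.

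**Theorem 7 (Linear upper bound).** Let Assumptions 1–3 hold with Gaussian noise. Fixed Kronecker-sum SGD with $\eta=\min\{1/(2mL),\ \epsilon^2/(16Lv^2)\}$ has risk at most $\epsilon$ for every
$$
T\ge\max\Big\{\frac{8mL\Delta}{\epsilon^2},\ \frac{768\,w^2L\Delta}{\epsilon^4}\Big\}.
$$

*Proof sketch.* Gaussian interpolation writes the cost of the noise as a Hessian evaluated on an independent copy of that noise. Lemma 1 bounds the Hessian by a Kronecker sum, which may change from point to point. Lemma 2(a) controls all of these at once. See Appendix C.1. ∎

This theorem has no condition on $k$ or $\epsilon$.

### 5.2 Extension to Non-Gaussian Noise and Unknown Covariance

**Theorem 8 (Bounded third moments).** Let Assumptions 1–2 hold, with $\mathbb E_tN_t=0$ and $\mathbb E_t|N_t|^3\le\tau^3$. Consider either of the following cases.

- (a) Assumption 3 holds, $v$ is given by Lemma 2, and the fixed version is run.
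- (b) Some unknown $\omega_\star\in\mathbb K$ satisfies $\mathbb E_t\|N_t\|^2_{\mathcal Q(\omega_\star)^{-1}}\le v^2$ for all $t$, and the learned version is run.

There are $\gamma,R,\epsilon_0>0$, depending only on $m,n,v,\tau$, such that the following holds. If $\epsilon\le\min\{\epsilon_0,\sqrt{L\Delta}\}$ and $\eta=\epsilon^2/(160Lv^2)$, the risk is at most $\epsilon$ for some $T\le2561\,v^2L\Delta/\epsilon^4$.

*Proof sketch.* We use a slightly smoothed objective as the potential. Its Hessian is almost constant over a window of steps. On each window, the regret bound for (3) supplies an empirical version of Lemma 2(a). See Appendix C.2. ∎

Under Assumption 3, case (b) holds with $v^2=12w^2$. Under the one-sided assumption of Tao et al., it holds with $\omega_\star=(\Sigma/\|\Sigma\|_*,0)$ and $v^2=2\|\Sigma\|_*^2$. Adding a third moment to their class therefore lets a linear update reach Muon's rate for small $\epsilon$.

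### 5.3 Lower Bounds for Fixed Preconditioners

**Theorem 9 (Limits of fixed preconditioners).** Let $\epsilon^2\le L\Delta/8$. Consider $W_{t+1}=W_t-\mathcal PG_t$ with any fixed $\mathcal P\succ0$. Suppose its risk after $T$ queries is at most $\epsilon$ on all instances of Assumptions 1–3 with Gaussian noise.

- (a) For every $\mathcal C$, we have $T\ge mL\Delta/(16\epsilon^2)$.
- (b) If $\mathcal C$ is the cross covariance and $\mathcal PG=AGB$ with $A,B\succ0$, then
$$
T\ge\min\Big\{\frac{\sqrt m\,\sigma^2L\Delta}{800\,\epsilon^4},\ \frac12e^{m/10}\Big\}.
$$

*Proof sketch.* Fast progress on every linear objective forces $\mathcal P$ to be large on some entry. A quadratic in that entry then becomes unstable. For a Kronecker product, it also forces $\mathcal P$ to be large on the noisy row or the noisy column. See Appendix C.3. ∎

### 5.4 When and Why Orthogonalization Helps

Averaging $b$ independent Gaussian samples replaces $w^2$ by $w^2/b$ and leaves $k$ unchanged. Under (4), Theorems 3, 4, 7 and 9(a) give
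$$
\frac{\text{steps of the best fixed preconditioner}}{\text{steps of Muon}}\asymp\min\Big\{m,\ 1+\frac{mb\epsilon^2}{w^2}\Big\}.
$$

1. **Small batches.** When $b\lesssim w^2/(m\epsilon^2)$, the linear method is already optimal among all algorithms.
2. **Large batches.** Above this threshold the linear method stops benefiting from larger batches. Muon continues to benefit until $b\asymp w^2/\epsilon^2$.

In this model, orthogonalization multiplies the critical batch size by $m$.

## 6 Conclusion

In large effective dimension, the expected nuclear norm $w$ determines the complexity of smooth matrix optimization at each noise covariance. Muon attains that complexity, and a fixed Kronecker sum attains its stochastic term.

The results have three limits. Theorem 4 says nothing when $k$ is small. The threshold $\epsilon_0$ in Theorem 8 is polynomially small with a large exponent. Theorem 9 concerns fixed preconditioners without momentum, so it is not a lower bound for Shampoo with changing factors. We have not tested Kronecker-sum SGD experimentally.

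## Appendix A. Analysis of Kronecker-Sum Metrics

### A.1 Proof of Lemma 1

Haagerup (1985) proves the following. For a bounded bilinear form $V$ on a $C^*$-algebra, there are states $\varphi_1,\varphi_2,\psi_1,\psi_2$ such that
$$
|V(x,y)|\le\|V\|\big(\varphi_1(x^*x)+\varphi_2(xx^*)\big)^{1/2}\big(\psi_1(y^*y)+\psi_2(yy^*)\big)^{1/2}.
$$
Extend $H$ to $n\times n$ matrices by reading their first $m$ rows, and then extend it complex-bilinearly. Its norm is at most $2L$. Indeed, after a phase rotation its value is $H[\operatorname{Re}x,\operatorname{Re}y]-H[\operatorname{Im}x,\operatorname{Im}y]$.

For a real $D$ padded with zero rows, the AM–GM inequality gives
$$
|H[D,D]|\le L\big[(\varphi_2+\psi_2)(DD^\top)+(\varphi_1+\psi_1)(D^\top D)\big].
$$
On real symmetric matrices, a state is represented by a real positive semidefinite matrix of trace one. So the right side equals $4L[\operatorname{tr}(ADD^\top)+\operatorname{tr}(BD^\top D)]$ with $A,B\succeq0$ and $\operatorname{tr}A+\operatorname{tr}B\le1$. Enlarge $A$ to make the total trace one. ∎

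### A.2 Proof of Lemma 2

**(a)** First-order optimality toward $\mathcal Q'=\frac12(\mathcal K_\omega+\mathcal R)$ gives $\mathbb E\langle Y,\mathcal Q'Y\rangle\le\mathbb E\langle Y,\mathcal QY\rangle=v^2$. Now use $\mathcal K_\omega\preceq2\mathcal Q'$.

**(b)** Write
$$
S=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}=\sum_ig_iS_i,
$$
with independent standard Gaussians $g_i$ and fixed symmetric $S_i$. Part (a) says that $\sum_iS_i^2\preceq2v^2I$. Wick's formula gives
$$
\mathbb ES^4=\sum_{i,j}\big(S_i^2S_j^2+S_iS_j^2S_i+S_iS_jS_iS_j\big).
$$
Each of the first two sums is at most $4v^4I$. The third is at most the second, as one sees by expanding $\sum_{i,j}[S_i,S_j][S_i,S_j]^\top\succeq0$. Hence $\mathbb E(YY^\top)^2$ and $\mathbb E(Y^\top Y)^2$ are at most $12v^4I$.

Put $E=Y-Y^\lambda$. Since $(x-\lambda)_+\le x^2/(4\lambda)$, we have $EE^\top\preceq(YY^\top)^2/(16\lambda^2)$, and similarly for $E^\top E$. As $\mathcal Q$ is a Kronecker sum, (b) follows.

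**(c)** The bound $w\le v$ follows from (2). By (b) and Cauchy–Schwarz,
$$
v^2=\mathbb E\langle\Gamma,Y^\lambda\rangle+\mathbb E\langle\Gamma,E\rangle\le\lambda w+\frac{\sqrt3\,v^3}{2\lambda}.
$$
Taking $\lambda=\sqrt3v$ gives $v\le2\sqrt3w$. ∎

### A.3 The Examples

For one-sided noise, $s^2=\|\Sigma\|_F^2/n$, and concavity gives $w\le\operatorname{tr}\Sigma$. Rotation invariance gives
$$
w\ge\mathbb E\langle\Gamma,\operatorname{msign}Z\rangle=\operatorname{tr}\Sigma\cdot\frac{\mathbb E\|Z\|_*}{m\sqrt n}\ge\frac{\operatorname{tr}\Sigma}{\sqrt3}.
$$
The last step is Hölder's inequality with $\mathbb E|Z|^2=mn$ and $\mathbb E\operatorname{tr}(ZZ^\top)^2=mn(m+n+1)\le3mn^2$.

Isotropic noise is the case $\Sigma=\sigma I$. Every Kronecker sum has operator trace at most $n$, so $\operatorname{tr}\mathcal Q^{-1}\ge m^2n$. Equality holds at $\mathcal I/m$, so the balanced method is plain SGD.

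For cross noise, $s^2=2\sigma^2/m$ and $\mathbb E\Gamma\Gamma^\top=\sigma^2(e_1e_1^\top+I/m)$. The triangle inequality gives $w\le2\sigma$. Also $w\ge\mathbb E|\Gamma|\ge(\frac2\pi\mathbb E|\Gamma|^2)^{1/2}\ge\sigma$.

## Appendix B. Analysis of the Minimax Complexity

### B.1 Proof of Theorem 3

Let $E_t=M_t-\nabla_t$. Smoothness and norm duality give
$$
F(W_{t+1})\le F(W_t)-\eta\|\nabla_t\|_*+2\eta\|E_t\|_*+L\eta^2/2 .
$$
Unrolling the momentum gives
$$
E_t=-\beta^t\nabla_1+\sum_{i=2}^t\beta^{t-i+1}(\nabla_{i-1}-\nabla_i)+\alpha\sum_{i=1}^t\beta^{t-i}N_i .
$$
We have $\|\nabla_1\|_*\le\sqrt{2L\Delta}$ and $\|\nabla_{i-1}-\nabla_i\|_*\le L\eta$. In the balanced metric, martingale orthogonality bounds the expected squared $\mathcal Q^{-1}$-norm of the last term by $\alpha v^2$. Using (2) and telescoping,
$$
\frac1T\sum_t\mathbb E\|\nabla_t\|_*\le\frac\Delta{\eta T}+\frac{2L\eta}\alpha+2v\sqrt\alpha+\frac{2\sqrt{2L\Delta}}{\alpha T}.
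$$
Since $v^2\le12w^2$, each term is at most $\epsilon/4$. ∎

### B.2 Proof of Theorem 4

We use two lemmas. The first is a Euclidean building block in the style of the chains cited in Section 2. The second carries it to an arbitrary covariance.

**Lemma 10 (Isotropic chain).** There is a universal $C_1$ with the following property. Let $J\ge2$ be an integer, $\sigma>0$ and $d\ge C_1J^2\log(J+\sigma)$. There is a random $f:\mathbb R^d\to\mathbb R$, with $6$-Lipschitz gradient and $f(0)-\inf f\le J$, such that the following holds. For any algorithm receiving $\nabla f+\mathcal N(0,\sigma^2I/d)$, with probability at least $1/2$, all queries $t\le J(1+\sigma^2)/260$ satisfy $|\nabla f(x_t)|\ge1/32$.

**Lemma 11 (Weighted Euclidean sections).** Let $\Lambda=\lceil\log_2(8mn)\rceil$ and $k\ge115200\Lambda^2$. There exist a positive definite Kronecker sum $\mathcal Q$, mutually orthogonal subspaces $E_\ell$ with projections $\Pi_\ell$ and dimensions $d_\ell\ge k/(384\Lambda)$, and weights $p_\ell>0$ with $\frac12\le\sum_\ell p_\ell\le1$, such that
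$$
\mathcal Q^{-1/2}\mathcal C\mathcal Q^{-1/2}\succeq\sum_\ell\frac{w^2p_\ell}{6d_\ell}\Pi_\ell, \tag{5}
$$
$$
\|\mathcal Q^{1/2}y\|_*\ge\frac1{900}\sum_\ell\sqrt{p_\ell}\,|\Pi_\ell y|\qquad\text{for all }y\in\textstyle\bigoplus_\ell E_\ell . \tag{6}
$$

**Step 1: The instance.** Set
$$
a=120000\,\epsilon,\qquad r=\frac{6a}L,\qquad J=\Big\lfloor\frac{L\Delta}{6a^2}\Big\rfloor,\qquad\sigma^2=\frac{w^2}{6a^2}.
$$
For $c$ small and $C_0$ large, (4) gives $J\ge2$ and allows Lemma 11. Since $J\le k\le384\Lambda mn$, we have $\log(J+\sigma)=O(\log(2n+w/\epsilon))$. So (4) also makes every $d_\ell$ large enough for Lemma 10.

Draw independent functions $f^{(\ell)}$ on $E_\ell$ from that lemma, and define
$$
f(x)=ar\sum_\ell p_\ell\,f^{(\ell)}\Big(\frac{\Pi_\ell x}{r\sqrt{p_\ell}}\Big),\qquad F(W)=f(\mathcal Q^{1/2}W).
$$
The gradient $\nabla f=a\sum_\ell\sqrt{p_\ell}\,\nabla f^{(\ell)}$ is $L$-Lipschitz. By (2), $F$ satisfies Assumption 2. Its gap is at most $arJ\le\Delta$.

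**Step 2: Reduction to one block.** By (5), the answer $\mathcal Q^{-1/2}G_t$ has the law of
$$
a\sum_\ell\sqrt{p_\ell}\,\big(\nabla f^{(\ell)}+\xi_t^{(\ell)}\big)+\xi_t',
$$
where the $\xi_t^{(\ell)}\sim\mathcal N(0,\sigma^2\Pi_\ell/d_\ell)$ and the Gaussian remainder $\xi'_t$ are independent. Fix $\ell$, and regard the other functions and noises as internal randomness. The algorithm then becomes one to which Lemma 10 applies.

**Step 3: The risk.** For $T=\lfloor J(1+\sigma^2)/260\rfloor$, inequality (6) gives
$$
\mathbb E\min_{t\le T}\|\nabla_t\|_*\ge\frac a{900}\sum_\ell p_\ell\cdot\frac12\cdot\frac1{32}\ge\frac a{115200}>\epsilon .
$$
Some realization of $F$ therefore has risk above $\epsilon$, at this and every smaller horizon. Finally, $J(1+\sigma^2)\asymp L\Delta/\epsilon^2+w^2L\Delta/\epsilon^4$. ∎

### B.3 Proofs of Supporting Lemmas

**Proof of Lemma 10.**

*Construction.* Let $u_1,\dots,u_J$ be a uniformly random orthonormal system. For $S\subseteq[J]$, put $c_S=\sum_{i\in S}u_i$. The open balls $B_S$ of radius $1/2$ around these points are disjoint. For $S\ne[J]$, let $i(S)$ be the least index outside $S$, and set
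$$
\psi_S(x)=(1-4|x-c_S|^2)_+^2\,\langle u_{i(S)},x-c_S\rangle .
$$
Let $\phi(0)=0$ and $\phi'(z)=\min\{2z_+,1\}$. Put $h(x)=\sqrt{1+|x|^2}$ and $\delta=1/(1000J)$. For $0\le j\le J$, define
$$
f_j(x)=\frac{|x|^2}2-\sum_{i\le j}\phi\big(\langle u_i,x\rangle-\delta h(x)\big)-\frac1{16}\sum_{S\subsetneq[j]}\psi_S(x).
$$
The function $f_j$ depends only on $u_1,\dots,u_j$. We take $f=f_J$.

*Smoothness and gap.* On $B_S$, write $y=x-c_S$ and $z=4|y|^2$. Then
$$
\nabla\psi_S=\big[(1-z)^2I-16(1-z)yy^\top\big]u_{i(S)} .
$$
The matrix has eigenvalues $(1-z)^2$ and $(1-z)(1-5z)$. Hence
$$
|\nabla\psi_S|\le1,\qquad\langle\nabla\psi_S,u_{i(S)}\rangle\ge1-6z. \tag{7}
$$
The Hessian of $\psi_S$ has norm at most $48|y|+128|y|^3\le40$, and its gradient vanishes on the boundary. The three terms of $f$ thus have smoothness constants at most $1$, $2.01$ and $2.5$.

We have $f(0)=0$. Since $z^2/2-\phi(z)\ge-1/4$ and $\phi$ is nondecreasing, $f\ge-J/4-1/32$. Also $|\nabla f_j-\nabla f_{j-1}|\le1+\delta+\frac1{16}<\sqrt2$.

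*The gradient is large outside $B_{[J]}$.* Let $\varrho$ be the distance from $x$ to the nearest $c_S$. Put $g=x-\sum_i\phi'(\langle u_i,x\rangle)u_i$. Because $|z-\phi'(z)|=\operatorname{dist}(z,\{0,1\})$, we have $|g|=\varrho$. The gradient of the first two terms of $f$ differs from $g$ by at most
$$
2\delta\sqrt J\,h(x)+\delta J\le(5+2\varrho)/1000 .
$$
If $\varrho\ge1/8$, then $|\nabla f|\ge0.998\varrho-0.005-\frac1{16}>\frac1{32}$.

If $\varrho<1/8$ and the nearest point has $S\neq[J]$, then $\langle g,u_{i(S)}\rangle=-|\langle u_{i(S)},x\rangle|\le0$. By (7), $\langle\nabla f,u_{i(S)}\rangle\le0.00525-\frac5{128}<-\frac1{32}$.

*A staged oracle.* Start at stage $j_0=0$. On query $x_t$, increase the stage by one if $j_{t-1}<J$ and $x_t\in B_{[j_{t-1}]}$. Call the resulting stage $j_t$, and answer with $\nabla f_{j_t}(x_t)$ plus noise. Let $T=\lfloor J(1+\sigma^2)/260\rfloor$.

We use the spherical cap bound $\Pr(\langle u,e\rangle\ge z)\le e^{-Dz^2/2}$, for $u$ uniform on the unit sphere of $\mathbb R^D$ and a fixed unit vector $e$.

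The event $\{j_{t-1}=j\}$, and the query $x_t$ on this event, depend only on the seed, the noise and $u_1,\dots,u_j$. Given these, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. So, except with probability $TJe^{-(d-J)\delta^2/2}\le1/4$,
$$
\langle u_i,x_t\rangle<\delta h(x_t)\qquad\text{for all }t\le T\text{ and }i>j_{t-1}. \tag{8}
$$

Under (8), the $\phi$-terms with $i>j_{t-1}$ have zero gradient at $x_t$. Moreover, $x_t\notin B_S$ unless $S\subseteq[j_{t-1}]$, because $\langle u_i,x\rangle>\frac12>\delta h(x)$ on $B_S$ for $i\in S$. If $x_t\in B_{[j_{t-1}]}$ and $j_{t-1}<J$, the stage increases and $f_{j_t}$ contains that bump. Hence $\nabla f_{j_t}(x_t)=\nabla f(x_t)$, and the staged and true runs agree through time $T$.

*Stages are long.* Let $t_j$ be the query that starts stage $j$, extending the run beyond $T$ arbitrarily. Put $n_0=\lfloor\sigma^2/64\rfloor$. Call stage $j\in[J-1]$ *short* if $t_j<\infty$ and $t_{j+1}-t_j\le n_0$. If $n_0=0$, no stage is short.

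Otherwise, condition on the seed, on $u_1,\dots,u_{j-1}$, and on the run just before the answer to query $t_j$. Then $u_j$ is still uniform. Let $\mathbb P$ be the joint law of $u_j$ and the next $n_0$ answers when these come from $f_j$. Let $\mathbb P'$ be the law when they come from $f_{j-1}$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P')\le n_0d/\sigma^2$.

Let $\mathcal E$ be the event that one of the next $n_0$ queries lies in $B_{[j]}$. The stage is short with probability $\mathbb P(\mathcal E)$. Under $\mathbb P'$, the queries are independent of $u_j$. Since $|y-u_j|<\frac12$ implies $\langle u_j,y/|y|\rangle>\sqrt3/2$, we get $\mathbb P'(\mathcal E)\le n_0e^{-3(d-J)/8}\le e^{-d/4}$. Data processing now yields
$$
\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P')+\log2}{\log(1/\mathbb P'(\mathcal E))}\le\frac{4n_0}{\sigma^2}+\frac3d\le\frac18 .
$$

By Markov's inequality, with probability at least $3/4$, fewer than half of the stages are short. In that case
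$$
t_J>(J-1)(n_0+1)/2\ge J(1+\sigma^2)/260 .
$$
Together with (8), this keeps the first $T$ queries outside $B_{[J]}$. Both events hold with probability at least $1/2$. ∎

**Proof of Lemma 11.**

*The metric.* Lemma 1, applied to the form $\langle D,\mathcal CD'\rangle$, gives $\mathcal C\preceq4s^2\mathcal K_{\omega_0}$ for some $\omega_0$. Apply Lemma 2 with $\mathcal R=\mathcal Q(\omega_0)$. Then $\mathcal C\preceq16s^2\mathcal Q$. The covariance $\widehat{\mathcal C}$ of $z=\mathcal Q^{-1/2}\Gamma/v$ therefore has trace one and norm at most $16/k$.

Let $e$ be $z$ minus its Euclidean projection onto the convex set $\{\mathcal Q^{1/2}D:\|D\|_{\rm op}\le30\}$. The map $z\mapsto e$ is $1$-Lipschitz. Lemma 2(b) with $\lambda=30v$ gives $\mathbb E|e|^2\le1/900$.

*The blocks.* For $\ell\in[\Lambda]$, let $H_\ell$ be spanned by the eigenvectors of $\widehat{\mathcal C}$ with eigenvalues in $(2^{-\ell},2^{1-\ell}]$. Let $p_\ell$ be the sum of these eigenvalues. A subscript $\ell$ on a vector denotes its projection onto $H_\ell$. The omitted eigenvalues sum to at most $1/8$.

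Discard the blocks with $p_\ell<1/(8\Lambda)$, which weigh at most $1/8$ in total. Also discard those with $\mathbb E|e_\ell|^2>4p_\ell/900$, which weigh at most $1/4$. The remaining weights sum to at least $1/2$. From now on, $\ell$ ranges over the remaining blocks.

Each has $\dim H_\ell\ge k/(128\Lambda)$. Put $d_\ell=\lfloor\frac12\dim H_\ell\rfloor\ge\frac13\dim H_\ell$. Then $p_\ell/d_\ell\le6\cdot2^{-\ell}$, so
$$
\sum_\ell\frac{p_\ell}{d_\ell}\Pi_{H_\ell}\preceq6\,\widehat{\mathcal C}. \tag{9}
$$
As $v\ge w$, this proves (5) for any subspaces $E_\ell\subseteq H_\ell$ of dimension $d_\ell$.

*The bad set has small width.* The Gaussian Poincaré inequality gives $\operatorname{Var}|e_\ell|\le16/k$. Hence
$$
\mathbb E\max_\ell\frac{|e_\ell|}{\sqrt{p_\ell}}\le\frac2{30}+\Big(\sum_\ell\frac{16}{kp_\ell}\Big)^{1/2}\le\frac2{30}+\sqrt{\frac{128\Lambda^2}k}\le\frac3{30}.
$$
Define
$$
\mathcal T=\Big\{y\in\textstyle\bigoplus_\ell H_\ell:\ \sum_\ell\sqrt{p_\ell}|y_\ell|=1,\ \ \|\mathcal Q^{1/2}y\|_*\le\frac1{900}\Big\}.
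$$
By homogeneity, it suffices to choose $\bigoplus_\ell E_\ell$ disjoint from $\mathcal T$. We may assume that $\mathcal T$ is nonempty. For $y\in\mathcal T$, we have $\langle z-e,y\rangle\le1/30$ and $\langle e,y\rangle\le\max_\ell|e_\ell|/\sqrt{p_\ell}$. Thus $\mathbb E\sup_{\mathcal T}\langle z,y\rangle\le4/30$.

*Random sections avoid it.* Draw independent standard Gaussian vectors $g_{\ell i}\in H_\ell$ for $i\in[d_\ell]$, and put
$$
X=\sup_{y\in\mathcal T}\sum_\ell\frac{\sqrt{p_\ell}}{d_\ell}\sum_i\big(\mathbb E|\langle g_{\ell i},y\rangle|-|\langle g_{\ell i},y\rangle|\big).
$$
Symmetrization and the contraction principle give $\mathbb EX\le2\,\mathbb E\sup_{\mathcal T}\langle z',y\rangle$, where $z'=\sum_{\ell,i}\sqrt{p_\ell}\,g_{\ell i}/d_\ell$. The covariance of $z'$ is the left side of (9). By Jensen's inequality,
$$
\mathbb EX\le2\sqrt6\cdot\tfrac4{30}<\sqrt{2/\pi}.
$$
Fix a realization with $X<\sqrt{2/\pi}$. Choose $E_\ell\subseteq H_\ell$ of dimension $d_\ell$ orthogonal to all the $g_{\ell i}$. A point of $\mathcal T\cap\bigoplus_\ell E_\ell$ would force $X\ge\sqrt{2/\pi}$, so there is none. ∎

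## Appendix C. Analysis for Linear Preconditioners

We use the Gaussian smoothing $F_\mu(W)=\mathbb EF(W+\mu Z)$. It is smooth and satisfies Assumption 2. Moreover, $\inf F_\mu\ge\inf F$ and
$$
|F_\mu-F|\le L\mu^2mn/2,\qquad|\nabla F_\mu-\nabla F|\le L\mu\sqrt{mn}, \tag{10}
$$
$$
\big|\big(\nabla^2F_\mu(X)-\nabla^2F_\mu(X')\big)[D,D]\big|\le L|D|^2|X-X'|/\mu . \tag{11}
$$
For (11), note that $|\nabla^2F[D,D]|\le L|D|^2$ almost everywhere. By Pinsker's inequality, the two smoothing densities are within $|X-X'|/\mu$ in $L^1$.

### C.1 Proofs of Lemma 6 and Theorem 7

Let $Y'$ be an independent copy of $Y$. Gaussian integration by parts gives
$$
\frac d{du}\mathbb EF_\mu(X+\sqrt u\,Y)=\frac12\,\mathbb E\,\nabla^2F_\mu(X+\sqrt u\,Y)[Y',Y'] .
$$
Condition on $Y$ and apply Lemma 1. The right side is then at most $2L\rho^2$. Integrating over $u\in[0,1]$ and letting $\mu\to0$ proves Lemma 6.

For the theorem, put $\mathcal P=\mathcal Q^{-1}$ and $X_t=W_t-\eta\mathcal P\nabla_t$. Since $\|\mathcal P\nabla_t\|_{\rm op}^2\le2m\|\nabla_t\|_{\mathcal P}^2$, smoothness and (2) give
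$$
F(X_t)\le F(W_t)-\eta(1-mL\eta)\|\nabla_t\|^2_{\mathcal P}\le F(W_t)-\tfrac\eta2\|\nabla_t\|_*^2 .
$$
Assumption 3 and Lemma 2(a) give
$$
\mathbb E_t\langle\mathcal PN_t,\mathcal K_\omega\mathcal PN_t\rangle\le2v^2\qquad\text{for all }\omega\in\mathbb K. \tag{12}
$$
Lemma 6 therefore yields $\mathbb E_tF(W_{t+1})\le F(X_t)+4L\eta^2v^2$. Telescoping,
$$
\frac1T\sum_t\mathbb E\|\nabla_t\|_*^2\le\frac{2\Delta}{\eta T}+8L\eta v^2 .
$$
Since $v^2\le12w^2$, both terms are at most $\epsilon^2/2$. ∎

### C.2 Proof of Theorem 8

Set
$$
R=\frac{32m^2\tau^3}{v^2},\quad\zeta=2mR,\quad K=\Big\lceil\frac{4\zeta^4}{v^4}\Big\rceil,\quad\gamma=\frac1{\zeta^2\sqrt K},\quad\mu=\frac\epsilon{4Lm\sqrt n}.
$$
Put $\vartheta=2mK\zeta^2\eta/\mu=m^2\sqrt n\,K\zeta^2\epsilon/(20v^2)$. Choose $\epsilon_0$ so that $\epsilon\le\epsilon_0$ implies
$$
\vartheta\le\min\{v,v^2/\tau\},\qquad33m^2\eta L\le\tfrac12,\qquad K\le v^2/\epsilon^2 .
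$$
None of these conditions depends on $L$ or $\Delta$. Let $T$ be the least multiple of $K$ with $T\ge16\Delta/(\eta\epsilon^2)$. Then $T\le2561v^2L\Delta/\epsilon^4$. Write $\mathcal G=\frac1T\sum_t\mathbb E\|\nabla_t\|_*^2$, which is finite because gradients grow at most linearly.

**Step 1: Descent.** Taylor's formula gives
$$
F_\mu(W_{t+1})=F_\mu(W_t)-\eta\langle\nabla F_\mu(W_t),Y_t\rangle+\tfrac{\eta^2}2r_t,
$$
where $r_t$ is an average of $\nabla^2F_\mu[Y_t,Y_t]$ along the step. The operator $\mathcal P_t=\mathcal Q(\omega_t)^{-1}$ is fixed before $G_t$ is drawn. By (2) and (10),
$$
\mathbb E_t\langle\nabla F_\mu(W_t),Y_t\rangle\ge\tfrac12\|\nabla_t\|_{\mathcal P_t}^2-\tfrac12\|\nabla F_\mu(W_t)-\nabla_t\|_{\mathcal P_t}^2\ge\tfrac12\|\nabla_t\|_*^2-\tfrac{\epsilon^2}{16}.
$$
The initial gap of $F_\mu$ is at most $2\Delta$. Hence
$$
\mathcal G\le\frac{\epsilon^2}4+\frac{\epsilon^2}8+\frac\eta T\sum_t\mathbb Er_t . \tag{13}
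$$
Steps 2–4 bound three contributions to $\frac1T\sum_t\mathbb Er_t$.

**Step 2: Large samples.** We always have $r_t\le4m^2L|G_t|^2$. According to whether $|\nabla_t|\ge|N_t|$ or not,
$$
|G_t|^2\mathbf 1\{|G_t|>R\}\le4|\nabla_t|^2+8|N_t|^3/R .
$$
So the steps with $|G_t|>R$ contribute at most $L(v^2+16m^2\mathcal G)$.

**Step 3: Freezing the Hessian.** Split $[T]$ into windows of length $K$. For a window $I$, let $H$ be the Hessian of $F_\mu$ at its first iterate. Let $I'=\{t\in I:|G_t|\le R\}$. For $t\in I'$ we have $|Y_t|\le\zeta$, so (11) gives
$$
r_t\le H[Y_t,Y_t]+\frac{L\zeta^2\eta}\mu\sum_{i\in I}|Y_i| .
$$
The last term contributes at most $L\vartheta(\sqrt{\mathcal G}+\tau)\le L(2v^2+\mathcal G)$.

**Step 4: The frozen term.** Lemma 1 gives $\omega_H\in\mathbb K$ with $H[Y_t,Y_t]\le4L\langle Y_t,\mathcal K_{\omega_H}Y_t\rangle$.

In case (a), $H$ is fixed before $G_t$ is drawn. By (12), the conditional mean of the nonnegative right side is at most $4L(2v^2+4m^2\|\nabla_t\|_*^2)$.

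In case (b), put $U_t=(Y_tY_t^\top,Y_t^\top Y_t)$, so that $\langle U_t,\omega\rangle=\langle Y_t,\mathcal K_\omega Y_t\rangle$. The squared diameter of $\mathbb K$ is at most $2$, and $|U_t|^2\le2\zeta^4$ on $I'$. The projected-gradient regret bound (Zinkevich, 2003) gives, on every path and for every $\omega\in\mathbb K$,
$$
\sum_{t\in I'}\langle U_t,\omega-\omega_t\rangle\le\frac1\gamma+\gamma K\zeta^4\le Kv^2. \tag{14}
$$
The function $\ell_t(\omega)=\|G_t\|^2_{\mathcal Q(\omega)^{-1}}$ is convex, with gradient $-U_t/2$ at $\omega_t$. Thus (14) at $\omega_\star$ gives
$$
\sum_{I'}\ell_t(\omega_t)\le\sum_{I}\ell_t(\omega_\star)+Kv^2/2 .
$$
Also $\langle U_t,\omega_t\rangle\le2\ell_t(\omega_t)$. Applying (14) at $\omega_H$,
$$
\sum_{I'}\langle U_t,\omega_H\rangle\le2\sum_I\ell_t(\omega_\star)+2Kv^2 .
$$
Finally, $\mathbb E_t\ell_t(\omega_\star)\le v^2+2m\|\nabla_t\|_*^2$.

In both cases the frozen term contributes at most $16L(v^2+m^2\mathcal G)$.

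**Step 5: Conclusion.** Substituting into (13),
$$
\mathcal G\le\tfrac38\epsilon^2+\eta L(19v^2+33m^2\mathcal G)\le\tfrac12\epsilon^2+\tfrac12\mathcal G .
$$
Hence $\mathcal G\le\epsilon^2$. ∎

### C.3 Proof of Theorem 9

**A slow instance.** Let $q=\max_{\|D\|_{\rm op}\le1}\langle D,\mathcal P^{-1}D\rangle$, attained at $D$. Put $g=\mathcal P^{-1}D/q$. Cauchy–Schwarz in the $\mathcal P^{-1}$ inner product shows that $\|g\|_*=1$. Also $\langle g,\mathcal Pg\rangle=1/q$.

Use exact gradients of $F(W)=\varphi(\langle g,W\rangle)$, where
$$
\varphi'(z)=\min\Big\{2\epsilon,\ \Big(2\epsilon+Lz+\frac{L\Delta}{4\epsilon}\Big)_+\Big\}.
$$
This function is $L$-smooth, with gap $\Delta/2+2\epsilon^2/L\le\Delta$. While $\langle g,W_t\rangle\ge-\Delta/(4\epsilon)$, the gradient has nuclear norm $2\epsilon$, and $\langle g,W_t\rangle$ falls by $2\epsilon/q$ per step. Therefore
$$
T\ge\frac{q\Delta}{8\epsilon^2}. \tag{15}
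$$

**Part (a).** Let $E_i=e_ie_i^\top\in\mathbb R^{m\times n}$ and $\lambda_i=\langle E_i,\mathcal PE_i\rangle$. Consider the noiseless objective $\frac L2(W_{ii}-\sqrt{2\Delta/L})^2$. Its gradient starts at norm $\sqrt{2L\Delta}>\epsilon$ and is multiplied by $1-L\lambda_i$ at each step. So $\lambda_i<2/L$ for all $i$. Averaging over diagonal sign matrices gives
$$
q\ge\sum_i\langle E_i,\mathcal P^{-1}E_i\rangle\ge\sum_i\frac1{\lambda_i}>\frac{mL}2 .
$$
Now apply (15).

**Part (b).** Let $a_1\le\dots\le a_m$ and $b_1\le\dots\le b_m$ be the eigenvalues of $A$ and $B$, with orthonormal eigenvectors $u_i$ and $v_i$. Put $\kappa=\lceil m/2\rceil$. Taking $D=\sum_iu_iv_i^\top$ shows that
$$
q\ge\sum_i\frac1{a_ib_i}\ge\max\Big\{\frac1{a_1b_1},\frac\kappa{a_\kappa b_\kappa}\Big\}.
$$
Hence $\max\{a_1b_\kappa,a_\kappa b_1\}\ge\sqrt\kappa/q$. The problem class is invariant under transposition, so we may assume that $a_1b_\kappa\ge\sqrt\kappa/q$. Put $\theta=LA_{11}b_\kappa\ge L\sqrt\kappa/q$.

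Consider
$$
F(W)=\frac L2\sum_{j\ge\kappa}\frac{b_\kappa}{b_j}\big(e_1^\top Wv_j-z_j\big)^2,
$$
with $z_\kappa=\sqrt{2\Delta/L}$ and all other $z_j=0$. Use the i.i.d. noise $N_t=\sigma e_1\xi_t^\top/\sqrt m$. This instance satisfies Assumptions 1–3.

Write $\nabla_t=e_1(\sum_{j\ge\kappa}y_{t,j}v_j)^\top$. Then $\|\nabla_t\|_*=|y_t|$, and $y_t$ has dimension $r\ge m/2$. The update becomes
$$
y_{t+1}=(1-\theta)y_t-\frac{\theta\sigma}{\sqrt m}\,\tilde\xi_t,\qquad\tilde\xi_t\sim\mathcal N(0,I_r).
$$

Suppose first that $\theta\sigma^2\ge64\epsilon^2$. We have $|y_1|^2=2L\Delta\ge16\epsilon^2$ and
$$
\mathbb E|y_{t+1}|^2\ge(1-\theta)^2\,\mathbb E|y_t|^2+32\theta\epsilon^2 .
$$
By induction, $\mathbb E|y_t|^2\ge16\epsilon^2$ for all $t$.

For $y\sim\mathcal N(\nu,\varsigma^2I_r)$, we have $\mathbb Ee^{-|y|^2/(2\varsigma^2)}=2^{-r/2}e^{-|\nu|^2/(4\varsigma^2)}$. Markov's inequality then gives $\Pr(|y|^2\le\frac14\mathbb E|y|^2)\le e^{-r/5}$. If $T<\frac12e^{m/10}$, all $T$ gradients therefore exceed $2\epsilon$ in norm with probability above $1/2$. This contradicts the bound on the risk.

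Suppose instead that $\theta\sigma^2<64\epsilon^2$. Then $q>\sqrt{m/2}\,L\sigma^2/(64\epsilon^2)$, and (15) gives the claim. ∎
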